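# Learning Entropic Transport Couplings under Arbitrary Costs: Sample Complexity Bounds from Diagonal Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the entropic optimal transport coupling, or static Schrödinger bridge, from unpaired samples of its marginals. We determine for which costs $c$ the coupling can be learned uniformly over the marginals, without assuming that $c$ is bounded or continuous. Let $\varepsilon$ be the regularization parameter, and let $D$ be the size of the largest square submatrix of the kernel $e^{-c/\varepsilon}$ that can be made strictly diagonally dominant by rescaling its columns. The density of the coupling is learnable in $L^1$ if and only if $D<\infty$. Accuracy $\delta$ is achieved with $O(D^3/\delta^2)$ samples, and every cost with $D\ge 64$ requires $\Omega(D/\delta^2)$. Neither exponent of $D$ can be improved. Our estimator remains consistent when $D=\infty$. If only the mutual information of the coupling is bounded, the sample complexity is doubly exponential in that bound.

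## 1 Introduction

Entropic optimal transport (EOT) selects a joint distribution with prescribed marginals $\mu$ and $\nu$ by minimizing an expected cost plus $\varepsilon$ times the mutual information. It is a standard tool for aligning two unpaired datasets, largely because Sinkhorn's algorithm computes it efficiently [6, 24]. In domain adaptation, trajectory inference and generative modeling, the object of interest is the coupling itself, and the marginals are known only through samples.

Statistical guarantees for the coupling have been obtained for particular classes of costs. For bounded costs, Rigollet and Stromme [22] prove a parametric rate with a constant exponential in $1/\varepsilon$, and they ask whether this dependence can be improved. For bounded Lipschitz costs, Stromme [25] replaces the exponential by a covering number, at the price of a slower rate. He leaves a general study of lower bounds open.

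These results give sufficient conditions, but they do not identify the property of the cost that makes learning possible. In binary classification, the VC dimension answers the corresponding question for every hypothesis class [28]. We ask for an analogue in EOT: *for which costs can the coupling be learned without assumptions on the marginals, and from how many samples?*

### 1.1 Main Contributions and Paper Organization

We introduce the *dominance dimension* $D$ of the kernel $e^{-c/\varepsilon}$ (Definition 1). Let $n^*(\delta)$ be the number of samples needed to estimate the density of the coupling to $L^1$ error $\delta$, uniformly over the marginals. For every nonnegative Borel cost with $D\ge64$ and every $\delta$ below an absolute constant, we prove
$$
\frac{D}{\delta^2}\;\lesssim\; n^*(\delta)\;\lesssim\;\frac{D^3}{\delta^2}.
$$
The upper bound holds for all $D$, so finiteness of $D$ characterizes learnability.

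The gap between the exponents reflects real differences between costs. Some costs require $\Omega(D^3/(\delta^2\log D))$ samples. On the other hand, if $c/\varepsilon$ has range at most $B$, the sample complexity at fixed accuracy is $D$ up to a factor $O((1+B)^2)$.

The main tool is a stability theorem for matrix scaling (Lemma 4). The $\ell^1$ distance between two scalings of the same kernel matrix is at most $25D$ times the $\ell^1$ distance between their marginals, however small the entries of the kernel are.

The same argument gives a bound that depends only on the tail of the true density and not on the cost. It shows that bounded mutual information suffices for learning, with doubly exponentially many samples. We prove that this doubly exponential growth is necessary. Table 1 collects the results.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Each cost of dimension $D$ | $O(D^3/\delta^2)$ [Thm. 1] | $\Omega(D/\delta^2)$ [Thm. 3] |
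| Each cost of dimension $D$ and range $\varepsilon B$, fixed $\delta$ | $O((1+B)^2D)$ [Thm. 1] | $\Omega(D)$ [Thm. 3] |
| Worst cost of dimension at most $D$ | $O(D^3/\delta^2)$ [Thm. 1] | $\Omega(D^3/(\delta^2\log D))$ [Thm. 4] |
| Worst cost, mutual information at most $I$, fixed $\delta$ | $\exp\exp O(I)$ [Thm. 2] | $\exp\exp\Omega(I)$ [Thm. 5] |

*Table 1: Sample complexity of learning the coupling, for large $D$ and $I$ and small $\delta$.*

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 defines the estimator. Its guarantees are stated in Section 5 and proved in Section 6. Section 7 gives the lower bounds, and Section 8 lists open questions. The remaining proofs are in the appendices.

## 2 Related Work

**Statistical EOT.** Parametric rates for the optimal value go back to [10, 18], and adaptation to the simpler marginal is studied in [13]. The closest works to ours are [22] and [25]. For bounded costs, [22] bounds the $L^2$ error of the density by $e^{O(1/\varepsilon)}/\sqrt n$. For bounded Lipschitz costs, [25] bounds its empirical $L^1$ error by $(\mathcal N/n)^{1/4}$ times a polynomial factor in $1/\varepsilon$, where $\mathcal N$ is a covering number at a scale proportional to $\varepsilon$. Faster rates are obtained there under a manifold assumption.

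We take two ideas from these papers. The first is to measure how far the true density is from satisfying the empirical marginal constraints. The second is to control this residual by the second moment of the density. Our bound for costs of bounded range is essentially the argument of [25], combined with our Lemma 3.

More recent work treats general regularizers [12], unbalanced transport [1], and uniform convergence of the potentials [2]. The paper [19] obtains minimax rates for the value and the density, up to logarithms, in a dimension-dependent regime with small $\varepsilon$. We are not aware of an earlier lower bound that applies to every cost, or of a necessary and sufficient condition for learnability.

**Stability of entropic couplings.** Lipschitz stability for bounded costs is proved in [4], Hölder stability in Wasserstein distance in [7], and qualitative stability for continuous costs in [11]. Lemma 4 uses neither a bound on the cost nor a metric. Its starting point is the familiar fact that a flow driven by a potential crosses each level cut in one direction only.

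**Other techniques.** Matrices that are diagonally dominant after scaling are Ostrowski's H-matrices [21]. Our random selection of such submatrices resembles random coding with expurgation, and the use of disjoint sets of columns resembles Feinstein's codes [8]. Adding the query point to the sample is a classical device in learning theory [14]. One of our lower bounds uses the moment-matching method for estimating $\ell^1$ norms and distances [3, 16, 17, 27].

## 3 Background

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\pi(f)=\int f\,d\pi$. For a vector or matrix, $\|\cdot\|_1$ is the sum of the absolute values of its entries. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. A *scaling* of a matrix $(A_{ij})$ is a matrix $(\alpha_iA_{ij}\beta_j)$ with all $\alpha_i,\beta_j>0$.

### 3.1 Entropic Couplings

Let $\mathcal X,\mathcal Y$ be Polish spaces, let $c:\mathcal X\times\mathcal Y\to[0,\infty)$ be Borel, and let $\varepsilon>0$. Put $\kappa=e^{-c/\varepsilon}$. A pair of probability measures $(\mu,\nu)$ is *admissible* if $c\in L^1(\mu\otimes\nu)$. Its *entropic coupling* $\pi$ minimizes
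$$
\pi(c)+\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu)
$$
over all couplings of $\mu$ and $\nu$.

We use the following standard description [5], [20, Theorem 4.2]. The minimizer exists, and it is the only coupling whose density with respect to $\mu\otimes\nu$ has the form
$$
p(x,y)=a(x)\,\kappa(x,y)\,b(y) \tag{1}
$$
with measurable $a,b$ taking values in $(0,\infty)$. The marginal constraints say that $\int p(x,y)\,d\nu(y)=1$ for $\mu$-almost every $x$, and symmetrically in $y$. Note that $\pi(p)=\iint p^2\,d\mu\,d\nu$, and that $\pi(\log p)$ is the mutual information of $\pi$.

### 3.2 The Dominance Dimension

**Definition 1.** A tuple $(x_1,y_1),\dots,(x_m,y_m)$ is *dominant* if there are weights $b_1,\dots,b_m>0$ such that
$$
\sum_{j\ne i}\kappa(x_i,y_j)\,b_j<\kappa(x_i,y_i)\,b_i\qquad\text{for all }i\in[m].
$$
The *dominance dimension* $D\in\{1,2,\dots,\infty\}$ is the supremum of the lengths of dominant tuples.

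A subtuple of a dominant tuple is dominant. Dominance is unaffected if the matrix $(\kappa(x_i,y_j))$ is replaced by any of its scalings. The next lemma, proved in Appendix A, compares $D$ with familiar parameters.

**Lemma 1.** *The dimension $D$ is unchanged if the roles of $\mathcal X$ and $\mathcal Y$ are exchanged. Moreover:*

1. *If all finite submatrices of $\kappa$ have rank at most $r$, then $D\le r$.*
2. *If $\sup c-\inf c\le\varepsilon B$, then $D<1+e^B$.*
3. *If every $c(x,\cdot)$ is $L$-Lipschitz and $\mathcal Y$ is covered by $\mathcal N$ sets of diameter at most $\varepsilon/L$, then $D\le3\mathcal N$.*

Part 1 covers the positive-feature costs $-\varepsilon\log\langle\phi(x),\phi(y)\rangle$ of [23], even when they are unbounded or discontinuous.

### 3.3 Learning Performance

The learner knows $c$ and $\varepsilon$. It receives independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$, and returns a function $\hat p$ on $\mathcal X\times\mathcal Y$. Its loss is $\|\hat p-p\|_{L^1(\mu\otimes\nu)}$, which is the total variation norm of $\hat p\cdot(\mu\otimes\nu)-\pi$.

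**Definition 2.** The minimax risk of the cost is
$$
\mathcal R_n=\inf_{\hat p}\ \sup_{(\mu,\nu)\text{ admissible}}\mathbb E\,\|\hat p-p\|_{L^1(\mu\otimes\nu)}.
$$
The sample complexity is $n^*(\delta)=\inf\{n:\mathcal R_n\le\delta\}$. The coupling is *learnable* if $\mathcal R_n\to0$.

## 4 The Augmented Sinkhorn Estimator

Every positive $n\times n$ matrix has a unique scaling whose row and column sums all equal $1/n$ [24]. Let $Q$ be this scaling of $(\kappa(X_i,Y_j))$. The usual plug-in estimate of $p(X_i,Y_j)$ is $n^2Q_{ij}$. Its expected empirical $L^1$ error is
$$
\mathcal E_n=\mathbb E\,\|Q-P\|_1,\qquad\text{where}\quad P_{ij}=p(X_i,Y_j)/n^2. \tag{2}
$$

To estimate $p$ at an arbitrary point $(x,y)$, the *augmented estimator* $\hat p_n$ proceeds as follows.

1. Append $x$ to the first sample and $y$ to the second.
2. Compute the scaling $Q^+$ of the resulting kernel matrix whose row and column sums equal $1/(n+1)$.
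3. Return $\hat p_n(x,y)=(n+1)^2Q^+_{n+1,n+1}$.

The estimator has no tuning parameters. Suppose that $(x,y)\sim\mu\otimes\nu$ independently of the data. The joint law of the two augmented samples is then invariant under permuting either one, and $Q^+$ is equivariant under these permutations. All $(n+1)^2$ entries therefore have the same expected error, which gives
$$
\mathbb E\,\|\hat p_n-p\|_{L^1(\mu\otimes\nu)}=\mathcal E_{n+1}. \tag{3}
$$

## 5 Sample Complexity Analysis

### 5.1 Properties of the Dominance Dimension

We construct dominant tuples by random selection, using the following observation.

**Lemma 2.** *Let $A$ be a scaling of $(\kappa(x_i,y_j))_{i,j\in[m]}$ with unit diagonal, where the points and the scaling are random. If $\mathbb E\sum_{j\ne i}A_{ij}\le\theta$ for every $i$, then $D\ge(1-\theta)m$.*

*Proof.* By Markov's inequality, the expected number of indices $i$ with $\sum_{j\ne i}A_{ij}<1$ is at least $(1-\theta)m$. These indices form a dominant tuple. ∎

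The dimension enters the upper bound twice. First, it controls the sampling noise through the second moment of the density.

**Lemma 3 (Second moment).** *We have $D/4\le\sup\pi(p)\le4D$, where the supremum is over all admissible pairs.*

Second, it controls how much an error in the marginals can be amplified. For two $n\times n$ matrices, let
$$
\eta(P,Q)=\|(Q-P)\mathbf 1\|_1+\|(Q-P)^\top\mathbf 1\|_1.
$$

**Lemma 4 (Stability).** *If $P$ and $Q$ are scalings of the same matrix $(\kappa(x_i,y_j))_{i,j\in[n]}$ and $D<\infty$, then*
$$
\|Q-P\|_1\le25\,D\,\eta(P,Q).
$$

Lemma 3 is proved in Appendix A, and Lemma 4 in Section 6.1.

### 5.2 Sample Complexity Upper Bounds

**Theorem 1 (Distribution-free bound).** *For every cost, every admissible pair and every $n$,*
$$
\mathcal E_n\le100\sqrt{D^3/n}.
$$
*If $\sup c-\inf c\le\varepsilon B$, then also*
$$
\mathcal E_n\le4\sqrt{D/n}+4\sqrt B\,(D/n)^{1/4}.
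$$
*Both bounds hold for the risk of $\hat p_n$, and hence for $\mathcal R_n$.*

**Theorem 2 (Cost-free bound).** *For every cost, every admissible pair and all $M,M'\ge1$,*
$$
\mathcal E_n\le4\,\pi(p>M)+66M\Big(2\sqrt{M'/n}+4\,\pi(p>M')\Big).
$$
*In particular, the risk of $\hat p_n$ always tends to zero. If $\pi(\log p)\le I$ and $\delta\in(0,1)$, the risk is at most $\delta$ once*
$$
n\ge\exp\exp\big(C(I+1)/\delta\big),
$$
*where $C$ is an absolute constant.*

**Remark 1.** The estimator does not depend on the ambient spaces, so $D$ may be computed on the supports of $\mu$ and $\nu$. For Lipschitz costs, Lemma 1 and Theorem 1 then give the rate $\mathcal N^{3/2}/\sqrt n$ in both the empirical and the population norm. This improves the exponent of $n$ in the general density bound of [25] from $1/4$ to $1/2$, with a larger power of $\mathcal N$. It needs neither a bounded cost nor a manifold assumption.

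## 6 Proofs: Sample Complexity Upper Bounds

We begin with a deterministic inequality. Let $P,Q$ be positive $n\times n$ matrices with
$$
Q_{ij}=P_{ij}\,e^{v_j-u_i}.
$$
Put $R=Q-P$, so that $R_{ij}$ has the sign of $v_j-u_i$. Let $r_i$ and $s_j$ be the row and column sums of $R$, and let $\eta=\eta(P,Q)=\|r\|_1+\|s\|_1$. Define the change across level $t\in\mathbb R$ by
$$
\Phi_i(t)=\sum_{j:\ \min(u_i,v_j)\le t\le\max(u_i,v_j)}|R_{ij}|,\qquad\Phi(t)=\sum_i\Phi_i(t).
$$

Let $P_i=\sum_jP_{ij}$, and let $w_i(j)=P_{ij}/P_i$ be the normalized row. Define
$$
\mathcal I_i=\big\{t:\ w_i(\{j:v_j\le t\})\ge\tfrac18\ \text{ and }\ w_i(\{j:v_j\ge t\})\ge\tfrac18\big\}.
$$
This is a compact interval, and it is nonempty because it contains a median. The columns with $v_j$ to its left have $w_i$-mass less than $1/8$, as do those with $v_j$ to its right. Hence
$$
w_i(J_i)\ge\tfrac34,\qquad\text{where}\quad J_i=\{j:v_j\in\mathcal I_i\}. \tag{4}
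$$

**Lemma 5.** *For every $t$, we have $\Phi(t)\le\eta$. For every finite set $T\subset\mathbb R$,*
$$
\|R\|_1\le(16|T|+1)\,\eta+2\sum_{i:\ \mathcal I_i\cap T=\emptyset}P_i. \tag{5}
$$

*Proof.* Let $U$ be $(-\infty,t)$ or $(-\infty,t]$. Then
$$
\sum_{u_i\in U}r_i-\sum_{v_j\in U}s_j=\sum_{u_i\in U,\ v_j\notin U}R_{ij}-\sum_{u_i\notin U,\ v_j\in U}R_{ij}.
$$
By the sign pattern of $R$, the right side is the sum of $|R_{ij}|$ over the pairs for which exactly one of $u_i,v_j$ lies in $U$. Since $\sum_ir_i=\sum_js_j$, the left side also equals $\sum_{v_j\notin U}s_j-\sum_{u_i\notin U}r_i$. Averaging these two expressions for the left side bounds it by $\eta/2$. Every nonzero term of $\Phi(t)$ is counted for at least one of the two choices of $U$. Thus $\Phi(t)\le\eta$.

Next, fix a row $i$ and a level $t\in\mathcal I_i$. Suppose that $u_i\le t$. By the definition of $\mathcal I_i$,
$$
\sum_{v_j<t}(R_{ij})_+\le(e^{t-u_i}-1)\sum_{v_j<t}P_{ij}\le7(e^{t-u_i}-1)\sum_{v_j\ge t}P_{ij}\le7\sum_{v_j\ge t}R_{ij}.
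$$
The last sum is at most $\Phi_i(t)$, so $\sum_j(R_{ij})_+\le8\Phi_i(t)$. If instead $u_i>t$, then
$$
\sum_{v_j>t}(R_{ij})_-\le(1-e^{t-u_i})\sum_{v_j>t}P_{ij}\le7(1-e^{t-u_i})\sum_{v_j\le t}P_{ij}\le7\sum_{v_j\le t}|R_{ij}|,
$$
so $\sum_j(R_{ij})_-\le8\Phi_i(t)$. The positive and negative parts of the row differ by $r_i$. In both cases, therefore,
$$
\sum_j|R_{ij}|\le16\,\Phi_i(t)+|r_i|.
$$

Apply this bound to each row whose interval meets $T$. For the other rows, $(R_{ij})_-\le P_{ij}$ gives $\sum_j|R_{ij}|\le2P_i+|r_i|$. Summing over all rows and using $\sum_{t\in T}\Phi(t)\le|T|\eta$ proves (5). ∎

### 6.1 Proof of Lemma 4

We construct $T$ greedily. Select a remaining interval $\mathcal I_i$ with the smallest right endpoint, add that endpoint to $T$, and discard all intervals that contain it. Repeat until no interval remains. Then $T$ meets every $\mathcal I_i$, and the $m=|T|$ selected intervals are pairwise disjoint. Relabel their rows as $1,\dots,m$, so that $J_1,\dots,J_m$ are disjoint.

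For each $l\in[m]$, draw a column $j_l$ from $w_l$ conditioned on $J_l$. The matrix $A_{il}=w_i(j_l)/w_l(j_l)$ is a scaling of $(\kappa(x_i,y_{j_l}))_{i,l\in[m]}$ with unit diagonal. By (4) and disjointness,
$$
\mathbb E\sum_{l\ne i}A_{il}=\sum_{l\ne i}\frac{w_i(J_l)}{w_l(J_l)}\le\frac43\big(1-w_i(J_i)\big)\le\frac13.
$$
Lemma 2 gives $|T|\le3D/2$. Inequality (5) now yields $\|R\|_1\le(24D+1)\eta\le25D\eta$. ∎

### 6.2 Proof of Theorem 1

Let $P,Q$ be as in (2). By (1), both are scalings of $(\kappa(X_i,Y_j))$. The row residuals are
$$
r_i=\frac1n\Big(1-\frac1n\sum_jp(X_i,Y_j)\Big). \tag{6}
$$
Given $X_i$, the summands are independent with mean one. Hence $\mathbb E\|r\|_1\le\sqrt{\pi(p)/n}$, and the same holds for $s$. By Lemma 3,
$$
\mathbb E\,\eta\le4\sqrt{D/n}. \tag{7}
$$
The first bound follows from Lemma 4.

Now suppose that $c$ has range at most $\varepsilon B$. For almost every $x$, we have $a(x)^{-1}=\int\kappa(x,y)b(y)\,d\nu(y)$. The numbers $\log a(X_i)$ therefore lie almost surely in an interval of length $B$. The same reasoning applies to $b$ and to the row and column scaling factors of $Q$. So the convex hulls of $\{u_i\}$ and of $\{v_j\}$ each have length at most $2B$.

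If these two intervals are disjoint, all entries of $R$ have the same sign, and $\|R\|_1\le\eta$. Otherwise, $\Phi$ vanishes outside an interval of length $4B$, and
$$
\sum_{i,j}|R_{ij}|\,|v_j-u_i|=\int\Phi(t)\,dt\le4B\eta.
$$
The logarithmic mean is at most the arithmetic mean, so $|R_{ij}|\le\frac12(P_{ij}+Q_{ij})|v_j-u_i|$. By Cauchy–Schwarz,
$$
\|R\|_1^2\le\tfrac12(\|P\|_1+1)\cdot4B\eta.
$$
Since $\mathbb E\|P\|_1=1$, combining the two cases and applying Cauchy–Schwarz again gives
$$
\mathcal E_n\le\mathbb E\eta+\sqrt{4B\,\mathbb E\eta}.
$$
Substituting (7) proves the second bound. The claims about $\hat p_n$ follow from (3). ∎

### 6.3 Proof of Theorem 2

In (6), split $p$ into $p\mathbf 1_{\{p\le M'\}}$ and $p\mathbf 1_{\{p>M'\}}$. Under $\mu\otimes\nu$, the first part has second moment at most $M'$, and the second has mean $\pi(p>M')$. Treating the columns in the same way gives
$$
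\mathbb E\,\eta\le2\sqrt{M'/n}+4\,\pi(p>M'). \tag{8}
$$

Let $q=\lceil n/(4M)\rceil$, and let $T$ consist of every $q$-th order statistic of $v_1,\dots,v_n$. Then $|T|\le4M$. An interval that avoids $T$ contains $v_j$ for at most $q-1<n/(4M)$ indices $j$.

Put $h_i=\sum_jP_{ij}\mathbf 1_{\{p(X_i,Y_j)>M\}}$. If $\mathcal I_i\cap T=\emptyset$, then (4) gives
$$
\frac34P_i\le\frac n{4M}\cdot\frac M{n^2}+h_i=\frac{P_i+r_i}4+h_i.
$$
Hence $2P_i\le|r_i|+4h_i$ for every such row, and (5) yields
$$
\|R\|_1\le(64M+2)\,\eta+4\sum_ih_i.
$$
Since $\mathbb E\sum_ih_i=\pi(p>M)$, the stated bound follows from (8). For consistency, take $M'=\sqrt n$, let $n\to\infty$, and then let $M\to\infty$.

Finally, suppose that $\pi(\log p)\le I$. Since $p\log p\ge-1/e$, we have $\pi((\log p)_+)\le I+1$. Thus $\pi(p>M)\le(I+1)/\log M$ for $M>1$. Take $M=e^{8(I+1)/\delta}$ and $M'=\sqrt n$, and use $n^{-1/4}\le4/\log n$. This gives
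$$
\mathcal E_n\le\frac\delta2+\frac{1056\,M(I+1)}{\log n}.
$$
The right side is at most $\delta$ once $\log n\ge2112\,M(I+1)/\delta$. Together with (3), this proves the last claim. ∎

## 7 Sample Complexity Lower Bounds

We give three lower bounds, all valid for arbitrary estimators and any fixed $\varepsilon>0$. The first applies to every cost of large enough dimension. The other two use a specific construction.

**Theorem 3 (Lower bound for every cost).** *If $64\le D<\infty$, then $\mathcal R_n\gtrsim\min\{1,\sqrt{D/n}\}$. If $D=\infty$, then $\mathcal R_n\ge1/56$ for every $n$.*

**Theorem 4 (The cube is necessary).** *There is an absolute constant $D_0$ such that, for all integers $D\ge D_0$ and $n\ge1$, some cost on a pair of finite sets has dominance dimension at most $D$ and*
$$
\mathcal R_n\gtrsim\min\Bigg\{1,\sqrt{\frac{D^3}{n\log D}}\Bigg\}.
$$

**Theorem 5 (Lower bound under bounded mutual information).** *For every $I\ge3$, some cost on a pair of finite sets has the following property. If $n\le2^{e^I/4}$, every estimator has risk at least $1/5$ on some pair of marginals whose entropic coupling has mutual information at most $I$.*

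Theorems 1 and 3 answer the question of the introduction.

**Corollary 1.** *The entropic coupling is learnable if and only if $D<\infty$. Whenever it is learnable, it is learnable at rate $n^{-1/2}$.*

**Proof sketch.** Full proofs are in Appendix B. For Theorem 3, a dominant tuple yields a channel with $\Omega(D)$ inputs and little noise. Estimating the diagonal of the density then requires estimating a distribution on $\Omega(D)$ points.

For Theorems 4 and 5, we use many separate sites and one chain of length $H$. The cost forces surplus mass from the sites to pass through the whole chain before reaching the sites with a deficit. A total surplus $F$ therefore changes the coupling by order $HF$. With about $H$ sites, $F$ cannot be estimated more accurately than $\sqrt{H/(n\log H)}$ in the relevant range of $n$. This gives the cube.

For Theorem 5, we instead spread a mass of order $1/H$ over exponentially many sites. This adds only a constant to the mutual information, but that mass determines the coupling along the entire chain.

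**Remark 2.** The exponent in Theorem 3 is also optimal. The cost $c(x,y)=\varepsilon\log(D)\,\mathbf 1_{\{x\ne y\}}$ on $[D]\times[D]$ has dimension exactly $D$. Theorem 1 with $B=\log D$ gives $n^*(\delta)=O(D\log^2D)$ at fixed $\delta$.

## 8 Concluding Remarks

The dominance dimension decides whether an entropic coupling can be learned from unpaired data. It determines the sample complexity up to a power between one and three, and both extremes occur up to logarithmic factors.

Several questions remain. Theorems 1 and 4 differ by a factor $\log D$ in sample complexity. For a given cost of large range, finding the exact exponent will require a parameter beyond $D$. Our population bounds concern the augmented estimator, which solves one scaling problem per query. We have not proved them for the usual extension of the empirical potentials. Finally, the sign pattern behind Lemma 5 is specific to two marginals, so the multimarginal problem needs a different argument.

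## Appendix A. Properties of the Dimension: Missing Proofs

### A.1 Proof of Lemma 1

Write the kernel matrix of a tuple as $G+E$, where $G$ is its diagonal part. Dominance means that $G^{-1}Eb<b$ entrywise for some positive vector $b$. By Perron–Frobenius theory [9], this holds exactly when $G^{-1}E$ has spectral radius less than one. The transpose of $G^{-1}E^\top$ is $EG^{-1}$, which is similar to $G^{-1}E$. This proves the symmetry.

Part 1 holds because strictly diagonally dominant matrices are nonsingular [15].

For part 2, take a dominant tuple of length $m$ and an index $i$ with the smallest weight $b_i$. The kernel entries in row $i$ differ by a factor of at most $e^B$. Dominance therefore gives $(m-1)e^{-B}<1$.

For part 3, consider the pairs of a dominant tuple whose second coordinates lie in one set of the cover. The preceding argument applies to this subtuple with $B=1$, so it has at most three pairs. ∎

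### A.2 Proof of Lemma 3

Fix an admissible pair and $M\ge1$. Put $q=\min(p,M)$, $C=\pi(q)$ and $m=\lfloor C/2\rfloor+1$. Draw $m$ independent pairs $(x_i,y_i)$ from the probability measure $q\,d\pi/C$, and set
$$
A_{ij}=\frac{p(x_i,y_j)}{p(x_j,y_j)}.
$$
By (1), this is a scaling of the kernel matrix, and it has unit diagonal. For $j\ne i$,
$$
\mathbb E[A_{ij}\mid x_i]=\frac1C\int p(x_i,y)\frac{q(x,y)}{p(x,y)}\,d\pi(x,y)\le\frac1C\int p(x_i,y)\,d\nu(y)=\frac1C.
$$
The last equality holds almost surely because the law of $x_i$ is absolutely continuous with respect to $\mu$. Lemma 2 with $\theta=1/2$ gives $D\ge m/2\ge C/4$. Letting $M\to\infty$ proves $\pi(p)\le4D$.

Conversely, take a dominant tuple of length $m$. Its kernel matrix is nonsingular, so the $x_i$ are distinct and so are the $y_j$. The matrix has a row-stochastic scaling $W$ with $W_{ii}>1/2$. By (1), $\pi_{ij}=W_{ij}/m$ is the entropic coupling of its marginals $\mu_i=1/m$ and $\nu_j$. Hence
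$$
\pi(p)\ge\sum_j\frac{\pi_{jj}^2}{\mu_j\nu_j}\ge\frac1{4m}\sum_j\frac1{\nu_j}\ge\frac m4.\qquad∎
$$

## Appendix B. Proofs of Lower Bounds

We use two standard facts [26]. The two error probabilities of any test sum to at least $1-\mathrm{TV}$, and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

### B.1 Proof of Theorem 3

**Extracting a channel.** Take a dominant tuple of finite length $d\ge64$. Let $A$ be a scaling of its kernel matrix with unit diagonal and off-diagonal row sums less than one. The off-diagonal entries of $A$ then sum to less than $d$.

Keep each index independently with probability $q=1/16$. Delete a kept index if its off-diagonal row sum or column sum, taken over the kept indices, exceeds $1/4$. By Markov's inequality, the expected number of deletions is at most $8q^2d$. Some outcome therefore leaves at least $qd-8q^2d=d/32$ indices. After dropping at most one more, we have an even number $m\ge\max\{2,d/64\}$ of indices.

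Normalize the rows of the remaining submatrix to obtain a stochastic matrix $W$. It satisfies
$$
W_{jj}\ge\frac45,\qquad\sum_{i\ne j}W_{ij}\le\frac14,\qquad\omega_j:=\sum_iW_{ij}\le\frac54.
$$

**The family of marginals.** Let $\tau=\min\{1/2,\sqrt{m/(32n)}\}$. For $z\in\{\pm1\}^m$ with $z_{2l}=-z_{2l-1}$ for all $l$, define
$$
\mu^z_i=\frac{1+\tau z_i}m,\qquad\nu^z_j=\sum_i\mu^z_iW_{ij}.
$$
These are probability measures on the distinct points $x_i$ and $y_j$, respectively. By (1), their entropic coupling is $\mu_i^zW_{ij}$, with density $p^z(x_i,y_j)=W_{ij}/\nu^z_j$. Moreover,
$$
z_j\,(m\nu^z_j-\omega_j)\ge\tau\Big(\frac45-\frac14\Big)\ge\frac\tau2.
$$

**Reduction to testing.** Given an estimator $\hat p$, set $\hat z_j=1$ if $\hat p(x_j,y_j)<mW_{jj}/\omega_j$, and $\hat z_j=-1$ otherwise. If $\hat z_j\ne z_j$, the point $(x_j,y_j)$ contributes to the loss at least
$$
\mu^z_j\nu^z_jW_{jj}\Big|\frac1{\nu^z_j}-\frac m{\omega_j}\Big|=\mu^z_jW_{jj}\frac{|m\nu_j^z-\omega_j|}{\omega_j}\ge\frac{\tau}{7m}.
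$$

Let $z'$ be obtained from $z$ by flipping the pair of coordinates that contains $j$. Then
$$
\mathrm{KL}(\mu^z\|\mu^{z'})=\frac{2\tau}m\log\frac{1+\tau}{1-\tau}\le\frac{8\tau^2}m.
$$
By data processing, the same bound holds for $\mathrm{KL}(\nu^z\|\nu^{z'})$. The laws of the full data thus have divergence at most $16n\tau^2/m\le1/2$, and total variation distance at most $1/2$.

For uniformly random $z$, it follows that $\mathbb P(\hat z_j\ne z_j)\ge1/4$ for every $j$. Summing over $j$, as in Assouad's method, gives $\mathcal R_n\ge\tau/28$. Take $d=D$ when $D$ is finite, and let $d\to\infty$ otherwise. ∎

### B.2 The Chain Construction

For integers $H\ge2$ and $N\ge1$, let
$$
\mathcal X=\{x_1,\dots,x_H,x'_1,\dots,x'_N\},\qquad\mathcal Y=\{y_1,\dots,y_H,y'_1,\dots,y'_N\}.
$$
We call $(x_i',y_i')$ the $i$-th *site*. Define a cost $c_0$ as follows:

- $c_0=0$ on all pairs $(x_h,y_h)$, $(x_h,y_{h+1})$, $(x'_i,y'_i)$ and $(x_H,y'_i)$;
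- $c_0=1$ on all pairs $(x'_i,y_1)$;
- $c_0=2$ on every other pair.

We consider marginals with $\mu(x_h)=\nu(y_h)=1/(2H)$ for all $h$. The site masses $\alpha_i=\mu(x'_i)$ sum to $1/2$, as do $\beta_i=\nu(y'_i)$. Define
$$
F=\sum_i(\alpha_i-\beta_i)_+,\qquad\theta=\sum_{h=1}^H\pi(x_h,y_h).
$$
Any estimator $\hat p$ yields an estimator $\hat\theta=(2H)^{-2}\sum_h\hat p(x_h,y_h)$, which satisfies
$$
\|\hat p-p\|_{L^1(\mu\otimes\nu)}\ge|\hat\theta-\theta|. \tag{9}
$$

**Lemma 6.** *Fix $\zeta>0$ and finitely many such pairs of marginals, each with $F\le1/(2H)$. For all sufficiently large $\lambda$, their entropic couplings for the cost $c=\lambda c_0$ satisfy*
$$
\big|\theta-(\tfrac12-HF)\big|\le\zeta.
$$

*Proof.* Consider first unregularized transport with cost $c_0$. The following masses define a coupling of cost $F$:

- $\min(\alpha_i,\beta_i)$ on $(x_i',y_i')$;
- $(\alpha_i-\beta_i)_+$ on $(x_i',y_1)$, and $(\beta_i-\alpha_i)_+$ on $(x_H,y_i')$;
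- $1/(2H)-F$ on $(x_h,y_h)$, and $F$ on $(x_h,y_{h+1})$ for $h<H$.

In any coupling, $x_i'$ sends mass at least $(\alpha_i-\beta_i)_+$ to points other than $y_i'$. So mass at least $F$ lies on pairs of positive cost. An optimal coupling must therefore put no mass on pairs of cost 2, and mass exactly $F$ on the pairs $(x_i',y_1)$.

The marginal constraints at $y_1,x_1,y_2,x_2,\dots$ now force $\pi(x_h,y_h)=1/(2H)-F$ for every $h$. Thus $\theta=\frac12-HF$ for every optimal coupling.

The entropic coupling for $\lambda c_0$ minimizes $\pi(c_0)+(\varepsilon/\lambda)\mathrm{KL}(\pi\|\mu\otimes\nu)$, and this divergence is at most $\log|\mathcal X|$. Every limit point as $\lambda\to\infty$ is therefore optimal for $c_0$. The lemma follows by compactness and the finiteness of the family. ∎

### B.3 Proof of Theorem 4

We need moment-matching priors whose mean absolute values are comparable to the gap between them.

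**Lemma 7.** *For every integer $k\ge1$, there are symmetric, finitely supported laws $\Lambda_0,\Lambda_1$ on $[-3k,3k]$ whose moments agree up to order $k$ and which satisfy*
$$
\mathbb E_{\Lambda_0}|z|+\tfrac18\le\mathbb E_{\Lambda_1}|z|\le7.
$$

*Proof.* Let $\mathcal Z=\{1,2\}\cup\{3,6,\dots,3k\}$. For $z\in\mathcal Z$, put
$$
\sigma_z=\prod_{y\in\mathcal Z\setminus\{z\}}\frac{y^2}{y^2-z^2}.
$$
Lagrange interpolation gives
$$
\sum_z\sigma_z\,g(z^2)=g(0)\quad\text{for every polynomial $g$ of degree at most }k+1. \tag{10}
$$

For $j\in[k]$, direct calculation yields
$$
|\sigma_{3j}|=\frac{2(k!)^2}{(k-j)!\,(k+j)!}\cdot\frac4{(9j^2-1)(9j^2-4)}\le\frac1{5j^4}.
$$
The inequalities $\prod_l(1-t_l)\ge1-\sum_lt_l$ for $t_l\in[0,1]$ and $\sum_ll^{-2}<5/3$ give
$$
|\sigma_1|\le\frac43\cdot\frac{27}{22}<2,\qquad|\sigma_2|\le\frac13\cdot\frac{27}7<2.
$$
Hence $\sum_z|\sigma_z|\le5$ and $\sum_z|\sigma_z|z\le7$.

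By partial fractions,
$$
\prod_{z\in\mathcal Z}\frac{z^2}{z^2+t^2}=\sum_{z\in\mathcal Z}\sigma_z\frac{z^2}{z^2+t^2}.
$$
The left side is at least $e^{-3t^2/2}$, because $\sum_{z\in\mathcal Z}z^{-2}<3/2$. Integrating over $t>0$ gives
$$
\sum_z\sigma_zz\ge\frac{\int_0^\infty e^{-3t^2/2}\,dt}{\int_0^\infty(1+t^2)^{-1}\,dt}>\frac38.
$$

Let $\sigma^+$ and $\sigma^-$ be the positive and negative parts of $\sigma$, viewed as measures on $\mathcal Z$. By (10), the measures $\sigma^+$ and $\delta_0+\sigma^-$ have the same total mass, which lies in $[1,3]$. Normalize them and attach an independent uniform sign to obtain $\Lambda_1$ and $\Lambda_0$, respectively. Their odd moments vanish, and the required even moments agree by (10). The bounds on $\mathbb E|z|$ follow from the estimates above. ∎

**The priors.** Use the chain construction with $H=\lfloor D/3\rfloor$ and $N=2H$. By Lemma 1, every cost on these sets has dimension at most $3H\le D$. Set
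$$
k=\lceil\log_2(4H)\rceil,\qquad w=\min\Bigg\{\frac1{4H},\sqrt{\frac H{50kn}}\Bigg\}.
$$
Under prior $b\in\{0,1\}$, draw $z_1,\dots,z_H$ independently from $\Lambda_b$, and let
$$
\alpha_{2i-1}=\frac{1+wz_i}{4H},\qquad\alpha_{2i}=\frac{1-wz_i}{4H},\qquad\beta_{2i-1}=\beta_{2i}=\frac1{4H}.
$$
These masses are positive when $D_0$ is large enough. Writing $\bar z=H^{-1}\sum_i|z_i|$, we have $F=w\bar z/4$.

**Separation.** Call a draw from prior $b$ *typical* if $\big|\bar z-\mathbb E_{\Lambda_b}|z|\big|\le1/32$. The variance of $\bar z$ is at most $9k^2/H$. For large enough $D_0$, Chebyshev's inequality shows that a draw is typical with probability at least $7/8$.

Typical draws have $F\le2w\le1/(2H)$. Apply Lemma 6 to all of them with $\zeta=Hw/256$, and fix the resulting cost. The typical values of $\theta$ under the two priors then lie in intervals separated by at least
$$
\frac{Hw}4\Big(\frac18-\frac2{32}\Big)-2\zeta=\frac{Hw}{128}.
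$$

**Indistinguishability.** The $Y$-sample does not depend on $z$. For each observation in the $X$-sample, first reveal the chain point or the pair of sites in which it falls. The law of this information does not depend on $z$ either.

Let $n_i\sim\mathrm{Bin}(n,1/(2H))$ be the number of observations in pair $i$. What remains to be revealed in this pair is a vector of signs $\xi\in\{\pm1\}^{n_i}$. Its density with respect to the uniform law is
$$
\mathbb E_{\Lambda_b}\prod_{l=1}^{n_i}(1+wz\xi_l)=\sum_{S\subseteq[n_i]}w^{|S|}\,\mathbb E_{\Lambda_b}\big[z^{|S|}\big]\prod_{l\in S}\xi_l.
$$
The moments of order $j\le k$ agree, and those of order $j>k$ differ by at most $(3k)^j$. By Parseval's identity, the squared $L^2$ distance between the two densities is at most $\sum_{j>k}\binom{n_i}j(3kw)^{2j}$. Its expectation is at most
$$
\sum_{j>k}\frac1{j!}\Big(\frac{9k^2w^2n}{2H}\Big)^j\le\sum_{j>k}\Big(\frac{0.09\,ek}j\Big)^j\le4^{-k}.
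$$
The expected total variation distance for pair $i$ is thus at most $2^{-k}$. Given the revealed information, the pairs are independent. The two laws of the data are therefore within total variation distance $H2^{-k}\le1/4$.

**Conclusion.** Test between the priors by thresholding $\hat\theta$ at the middle of the gap. The two error probabilities sum to at least $3/4$, and atypical draws account for at most $1/4$ of this sum. Under one of the priors, we thus have $|\hat\theta-\theta|\ge Hw/256$ with probability at least $1/4$. By (9),
$$
\mathcal R_n\ge\frac{Hw}{1024}\gtrsim\min\Bigg\{1,\sqrt{\frac{D^3}{n\log D}}\Bigg\}.\qquad∎
$$

### B.4 Proof of Theorem 5

Let $H=\lfloor e^I/2\rfloor-2$. Since $I\ge3$, we have $H\ge e^I/4$, and hence $n\le2^H$. Use the chain construction with one large site and $m=4^H$ pairs of small sites.

Both marginals give the large site mass $\frac12-\frac1{2H}$. In each pair of small sites, $\mu$ puts mass $1/(2Hm)$ on one site, chosen independently and uniformly. Under prior 0, $\nu$ puts the same mass on that site. Under prior 1, it puts this mass on the other site of the pair.

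We have $F=0$ under prior 0 and $F=1/(2H)$ under prior 1. Choose the cost by Lemma 6 with $\zeta=1/100$. Then $\theta$ is within $\zeta$ of $1/2$ under prior 0, and within $\zeta$ of $0$ under prior 1.

The mutual information of each coupling is at most the Shannon entropy of $\mu$. Grouping the small sites together bounds this entropy by
$$
\log(H+2)+\frac{\log m}{2H}=\log(2H+4)\le I.
$$

For every observation, first reveal the chain point, the large site, or the pair of small sites in which it falls. This information has the same law under both priors and is independent of the random choices. If no pair is visited by both samples, the observed sites in the visited pairs are independent and uniform under either prior. The probability that some pair is visited by both samples is at most
$$
\frac{n^2m}{(2Hm)^2}\le\frac1{4H^2}\le\frac1{16}.
$$
This bounds the total variation distance between the two laws of the data.

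Since $|\hat\theta-\frac12|+|\hat\theta|\ge\frac12$, the average of $\mathbb E|\hat\theta-\theta|$ over the two priors is at least
$$
\frac14\Big(1-\frac1{16}\Big)-\zeta>\frac15.
$$
The theorem follows from (9). ∎
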